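# Automatizing LP-Based Branch-and-Bound Is NP-Hard, Even for Two Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A branch-and-bound tree for a binary program is *LP-based* if it branches only on variables that are fractional in the current LP optimum, as the standard branching rules do. Without this restriction, a tree can be found in time quasi-polynomial in the sizes of the instance and of a smallest tree. We show that, for every $\varepsilon>0$, it is NP-hard to distinguish programs in $n$ variables that have an LP-based tree with at most $2n$ nodes from programs whose LP-based trees all have at least $2^{(1-\varepsilon)n}$ nodes. Hence LP-based branch-and-bound is automatizable if and only if P = NP. A gap of $3n^2$ versus $2^{n/5}$ remains NP-hard for knapsack problems with two constraints and large coefficients, although no node offers more than two branching candidates. For these problems, deciding whether an LP-based tree of at most a given size exists is PSPACE-complete. Finally, we recover quasi-automatizability when both the number of constraints and the bit length of the coefficients are polylogarithmic.

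**Keywords:** binary program · branch-and-bound proof · automatizability · knapsack problem.

## 1 Introduction

At each node, a branch-and-bound algorithm solves a linear program (LP) and selects a variable to branch on. Most-infeasible, pseudocost, reliability and strong branching [1] all choose among the variables that are fractional in the LP optimum, and so do the usual learned rules. We call the resulting trees *LP-based*. A basic question is whether this choice can be made well: if some sequence of choices gives a small tree, can an efficient algorithm produce a tree that is not much larger?

Gläser and Pfetsch [9] studied this question for trees that may branch on any variable. They proved that the size $\mathcal T$ of a smallest tree is #P-hard to compute and NP-hard to approximate within exponential factors, and they observed that both results extend to LP-based trees. These results concern instances whose smallest trees may be exponentially large. They therefore also considered *automatizability*, where the running time may be polynomial in $\mathcal T$.

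For unrestricted trees, automatizability fails unless FPT = W[P] [2, 8, 9], and the exponential time hypothesis gives a quasi-polynomial lower bound [13]. No larger kind of lower bound is possible, since an algorithm of Beame and Pitassi [4] finds a tree in roughly $n^{\log\mathcal T}$ steps. For this reason, Gläser and Pfetsch argue that the theorem of Atserias and Müller [3] for resolution, an NP-hard gap between polynomial and exponential proof size, is unlikely to hold for branch-and-bound.

We show that it does hold for LP-based trees. The algorithm of Beame and Pitassi relies on the fact that a tree remains valid when further variables are fixed. Fixing a variable moves the LP optimum, however, so the tree need not remain LP-based.

In Section 3, we prove that it is NP-hard to distinguish LP-based tree size at most $2n$ from size at least $2^{(1-\varepsilon)n}$ (Theorem 1). Every tree has fewer than $2^{n+1}$ nodes, so the exponent is essentially optimal. It follows that LP-based branch-and-bound is automatizable exactly if P = NP. Under the strong exponential time hypothesis, producing an LP-based tree takes time about $2^{n/2}$ even when one of linear size exists (Corollary 2). A gap between polynomial and exponential size persists when propagation and probing are allowed (Theorem 5).

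In Section 4, we determine how many constraints are needed. With one constraint there is never a choice of branching variable. Our main result is that two knapsack constraints already make automatization NP-hard and the smallest tree size PSPACE-hard to approximate within an exponential factor (Theorem 6). Even choosing the better of the two candidates at the root is PSPACE-hard (Corollary 11).

The instances of Section 3 have many constraints, and those of Section 4 have large coefficients. In Section 5, we show that one of these features is necessary, unless NP has quasi-polynomial time algorithms (Theorem 12).

The closest earlier work on the restriction to fractional variables is by Dey, Dubey, Molinaro and Shah [7]. They showed that it can increase the smallest tree size from linear to exponential, and our reductions contain compact gadgets with the same effect. Shah, Dey and Molinaro [15] showed that every rule obeying the restriction is non-monotonic, and Cheng and Basu [5] proved exponential gaps for score-based rules. These papers compare particular rules or classes of trees. Our lower bounds apply to every algorithm that outputs an LP-based tree, and they compare it with the best tree of the same class. As in [9], we do not consider cutting planes or learned constraints.

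## 2 Preliminaries

### 2.1 Binary Programs and LP-Based Proofs

An instance $I$ is a binary program
$$\max\{c^\top x : Ax\le b,\ x\in\{0,1\}^n\}$$
with integer data and $m$ constraints, not counting variable bounds. Its encoding length is $|I|$. Following [9], we assume that the optimal value OPT is known, with $\mathrm{OPT}=-\infty$ if $I$ is infeasible.

A *node* is a set of fixings $x_i=0$ or $x_i=1$. The other variables are *free*. A node is *closed* if the LP relaxation with these fixings is infeasible or has value at most OPT, and *open* otherwise. A *proof* is a binary tree whose root has no fixings, whose leaves are closed, and whose inner nodes are open and branch on a free variable. Its *size* is its number of nodes, and $\mathcal T(I)$ is the smallest size of a proof.

Fix a deterministic polynomial-time LP solver that returns an optimal vertex for each feasible node. At an open node, this vertex has between $1$ and $m$ fractional coordinates. A proof is *LP-based* if every inner node branches on one of them. We write $\mathcal T_{\mathrm{LP}}(I)$ for the smallest size of such a proof. All our results hold for every choice of solver.

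LP-based branch-and-bound is *(quasi-)automatizable* if some algorithm outputs an LP-based proof in time (quasi-)polynomial in $|I|+\mathcal T_{\mathrm{LP}}(I)$.

### 2.2 Formulas and Hardness Assumptions

For a clause $C$, let $\mathcal P(C)$ and $\mathcal N(C)$ be the index sets of its unnegated and negated variables. The exponential time hypothesis (ETH) implies that 3-SAT cannot be decided in time subexponential in the number of variables plus clauses [10, 11]. Its strong form (SETH) says that for every $\delta<1$ there is a clause width for which satisfiability with $k$ variables cannot be decided in time $O(2^{\delta k})$.

A *quantified equation* is a statement
$$Q_1\xi_1\cdots Q_k\xi_k:\quad \sum_{i=1}^k\alpha_i\xi_i=\beta, \tag{$\Phi$}$$
where $Q_i\in\{\exists,\forall\}$, $\xi_i\in\{0,1\}$ and $\alpha_i,\beta\in\mathbb Z$.

A quantified 3-CNF is turned into such an equation in the standard way. For the $j$-th clause, add two innermost existential variables $\xi,\xi'$, and let $e_j$ be the number of its true literals minus $\xi+\xi'+1$. Since $|e_j|\le3$, we have $\sum_j4^je_j=0$ exactly if all $e_j$ vanish. Thus deciding $\Phi$ is PSPACE-hard [16], and it is NP-hard if all quantifiers are existential. The number $k$ is linear in the number of variables plus clauses.

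## 3 Non-Automatizability

**Theorem 1.** *For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish $\mathcal T_{\mathrm{LP}}\le 2n$ from $\mathcal T_{\mathrm{LP}}\ge2^{(1-\varepsilon)n}$, even for infeasible binary programs with coefficients of absolute value $O(n^2)$.*

The proof uses a gadget that is refuted quickly if its variables are branched on in decreasing order, while the LP offers them in increasing order. The algorithm records a truth assignment by deciding which auxiliary variables to branch on. A satisfying assignment reverses the order in which the gadget is offered.

*Proof.* Let $\varphi$ be a CNF with $k$ variables and let $\ell\ge1$. Consider the following program in $n=k+\ell+1$ binary variables:
$$
\begin{aligned}
\max\quad&5\ell^2\sum_{i=1}^k p_i+4\ell^2y-\sum_{j=1}^\ell j\,x_j\\
&2p_i\le1\qquad\forall i\in[k],&&\text{(1a)}\\
&2y\le\sum_{i\in\mathcal P(C)}2p_i+\sum_{i\in\mathcal N(C)}(1-2p_i)\qquad\forall C\in\varphi,&&\text{(1b)}\\
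&2\ell y\le\sum_{j=1}^\ell x_j,&&\text{(1c)}\\
&2\sum_{j=1}^\ell x_j\ge1,\qquad 2x_j\le1+2\sum_{l>j}x_l\quad\forall j\in[\ell].&&\text{(1d)}
\end{aligned}
$$
No binary vector satisfies (1d), as one sees from the largest $j$ with $x_j=1$. Fixing $p_i=1$ or $y=1$ makes the LP infeasible.

For a feasible node $N$, let $\sigma(N)$ be the assignment in which variable $i$ is true exactly if $p_i$ is free. In every LP optimum, all free $p_i$ equal $\frac12$. Indeed, if $p_i=\frac12-\delta$ with $\delta>0$, then raising $p_i$ to $\frac12$ and lowering $y$ to $\max\{0,y-\delta\}$ preserves feasibility and improves the objective. The right-hand side of (1b) therefore counts the literals of $C$ that are true under $\sigma(N)$. This has two consequences.

- If $\sigma(N)$ falsifies $\varphi$, then $y=0$, and $x$ minimizes $\sum_jjx_j$ subject to (1d) and the fixings.
- If $\sigma(N)$ satisfies $\varphi$ and $y$ is free, then $y=\sum_jx_j/(2\ell)$, and $x$ maximizes $\sum_j(2\ell-j)x_j$ subject to (1d) and the fixings.

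Suppose that $\varphi$ has a satisfying assignment. Branch on $p_i$ for each of its false variables, always continuing in the $0$-child. Then branch on $x_\ell,x_{\ell-1},\dots,x_1$ in the same way. When $x_{j+1},\dots,x_\ell$ are fixed to $0$, constraint (1d) gives $x_j\le\frac12$, and the optimum has $x_1=\dots=x_{j-1}=1$ and $x_j=\frac12$. Thus every branching variable is fractional and every $1$-child is infeasible. The last $0$-child is infeasible as well. Hence $\mathcal T_{\mathrm{LP}}\le2(k+\ell)+1\le2n$.

Suppose that $\varphi$ is unsatisfiable. Consider a node that fixes neither $y$ nor any $p_i$ to $1$, and whose fixed $x$-variables are $x_1,\dots,x_d$ with $d<\ell$. Whatever their values, (1d) forces $\sum_{l>d}x_l\ge\frac12$. Setting $x_{d+1}=\frac12$ and all later variables to $0$ is feasible, and is therefore the only optimal choice of $x$. So the node is open, and an LP-based proof branches on some $p_i$ or on $x_{d+1}$. Following the $0$-child in the first case and both children in the second, we find at least $2^\ell$ nodes.

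The choice $\ell=\lceil(k+1)/\varepsilon\rceil$ gives $\ell\ge(1-\varepsilon)n$. □

All these instances have unrestricted proofs of size at most $2\ell+1$. Their difficulty comes entirely from the restriction to fractional variables.

**Corollary 2.** *LP-based branch-and-bound is automatizable if and only if P = NP. It is not quasi-automatizable unless NP has quasi-polynomial time algorithms. Under SETH, there is no $\delta<\frac12$ for which an LP-based proof can be found in time $2^{\delta n}\operatorname{poly}(|I|)$ on all instances with $\mathcal T_{\mathrm{LP}}\le2n$.*

*Proof.* Run the supposed algorithm on (1) with $\ell=k$, for the time it is allowed when $\mathcal T_{\mathrm{LP}}\le2n$. For formulas of fixed width and large $k$, this time is less than $2^k$ in all three cases. The algorithm therefore outputs a valid LP-based proof exactly if $\varphi$ is satisfiable, and validity can be checked in polynomial time per node. In the third case, this decides satisfiability in time $2^{2\delta k}\operatorname{poly}(k)$.

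Conversely, deciding whether a partial tree extends to an LP-based proof of size at most $S$, with $S$ in unary, is in NP. If P = NP, we can try $S=1,2,\dots$ and then construct a smallest proof node by node. □

*Remark 3.* Take $\ell=k$, replace each variable by $5\ell^2$ copies tied by equations, and distribute its coefficients among the copies. Branching on a copy has the same effect as branching on the original. Thus automatization is NP-hard even if all entries of $A$ and $c$ lie in $\{0,\pm1\}$.

*Remark 4.* Consider a rule that selects a fractional variable in polynomial time from the instance and the path to the current node. Unless NP = RP, for every $\varepsilon>0$ it produces more than $2^{(1-\varepsilon)n}$ nodes on infinitely many instances with $\mathcal T_{\mathrm{LP}}\le2n$. To see this, choose $\ell$ with $\ell-1\ge(1-\varepsilon)n$. Follow the rule on (1), taking $0$-children for the $p_i$ and random children for the $x_j$. Unless this walk meets a node $N$ for which $\sigma(N)$ satisfies $\varphi$, it flips $\ell$ coins. If the tree has at most $2^{\ell-1}$ nodes, the walk therefore finds a satisfying assignment with probability at least $\frac12$.

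Solvers also fix integral variables when a short argument excludes the opposite value. Call a proof *$S$-assisted* if each inner node either branches on a fractional variable or has a child whose subproblem has an unrestricted proof of size at most $S$. The case $S=1$ covers bound propagation and reduced cost fixing. The case $S=2n+1$ covers probing with propagation.

**Theorem 5.** *For every fixed integer $a\ge1$ and $\varepsilon\in(0,1)$, it is NP-hard to distinguish instances with $\mathcal T_{\mathrm{LP}}=O(n^{a+1})$ from instances whose $n^a$-assisted proofs all have size at least $2^{(1-\varepsilon)n}$.*

*Proof.* Let $(A,b,c)$ be the instance from Theorem 1 for $\varepsilon/2$, with a sufficiently large number $n_0$ of variables. Put $r=\lceil a\log_2(2n_0)\rceil+1$ and $n=n_0+r$, so that $2^r-1>n^a$. Choose an integer $\mu>0$ with $Ax\le b+\frac\mu2\mathbf 1$ on $[0,1]^{n_0}$. By Cramer's rule, we can compute an integer $K$ of polynomial encoding length such that every feasible node has optimal dual multipliers $\pi$ with $\mu\|\pi\|_1<K$.

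Add binary variables $u_1,\dots,u_r$ and maximize $c^\top x-K\sum_iu_i$ subject to
$$Ax\le b+\mu\|u-v\|_1\mathbf 1\qquad\forall v\in\{0,1\}^r.$$
There are polynomially many constraints, and they are linear on the unit cube. For integral $u$ they are equivalent to $Ax\le b$. Every node with a free $u_i$ is feasible, by setting $u_i=\frac12$.

Consider a node that fixes no $u_i$ and is feasible for the original LP. The constraint for $v=0$ and the choice of $K$ show that every optimum has $u=0$. Its $x$-part is thus optimal for the original LP. Each child has at least $r-1$ free $u$-variables, so it needs a proof of size at least $2^r-1>n^a$. An assisted proof must therefore branch on a fractional variable at such a node, and the lower bound of Theorem 1 applies.

In the satisfiable case, start with the short proof from Theorem 1. Below each of its leaves, every feasible point has a fractional $u_i$. Branching on these variables gives an LP-based proof of size $O(n2^r)=O(n^{a+1})$. □

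## 4 NP- and PSPACE-Hardness for Two Knapsack Constraints

For $m=1$ the LP-based proof is unique, so automatization is trivial. A *two-dimensional knapsack problem* is a binary program with $m=2$ in which all entries of $A$, $b$ and $c$ are positive. Our main result is the following.

**Theorem 6.** *The following statements hold for two-dimensional knapsack problems with binary encoded coefficients, even if every feasible node has a unique LP optimum and an optimal binary solution is supplied.*

1. *It is NP-hard to distinguish $\mathcal T_{\mathrm{LP}}\le3n^2$ from $\mathcal T_{\mathrm{LP}}\ge2^{n/5}$. Under ETH, this cannot be done in time $2^{o(n)}\operatorname{poly}(|I|)$.*
2. *For every $\varepsilon\in(0,1)$, it is PSPACE-hard to distinguish $\mathcal T_{\mathrm{LP}}\le2^{n^\varepsilon}$ from $\mathcal T_{\mathrm{LP}}\ge2^{n/5}$. Deciding $\mathcal T_{\mathrm{LP}}\le S$, with $S$ in binary, is PSPACE-complete.*

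We use the second constraint to present an ordinary knapsack problem with a list of capacities. The algorithm can branch on the fractional item for the current capacity, or it can move on to the next capacity. Its decisions become moves in the game defined by a quantified equation. Winning this game gives access to a gadget in its favorable order.

**Lists of capacities.** Let items with positive even weights $w_1,\dots,w_\nu$ be given in a fixed order. Let $\kappa_0$ be odd, such that some set of items weighs $\kappa_0-1$, and let $\kappa_1,\dots,\kappa_r\ge\kappa_0+3$ be integers. We use $n=r+\nu$ binary variables $z_1,\dots,z_r,x_1,\dots,x_\nu$ and the abbreviation
$$s=\kappa_0+\sum_{t=1}^r2(\kappa_t-\kappa_0)z_t-\sum_{j=1}^\nu w_jx_j .$$
The two constraints are
$$s\ge0,\qquad4\sum_{t=1}^rz_t\le2+s. \tag{K}$$

Let $\Lambda$ be the product of the absolute values of all nonzero entries and nonzero $2\times2$ minors of the constraint matrix, and let $M=\Lambda+1$. Writing $y=(z,x)$, we maximize
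$$-M^ns+\sum_{i=1}^nM^{n-i}y_i .$$
This objective has polynomial encoding length. All vertices of all node LPs lie in $\Lambda^{-1}\mathbb Z^n$, and $\sum_{l>i}M^{n-l}<M^{n-i}/\Lambda$. Hence the optimum at each feasible node is unique, and it lexicographically maximizes $(-s,z_1,\dots,z_r,x_1,\dots,x_\nu)$.

Replacing each $z_t$ by its complement makes all coefficients positive. So (K) is a two-dimensional knapsack problem, although we keep working with $z_t$.

At binary points $s$ is odd, and $s=1$ is attained. Thus $-M^n\le\mathrm{OPT}<0$. A node containing a feasible point with $s=0$ is therefore open. Conversely, the optimum of an open node has $s<2$, and hence $z_t<1$ for all $t$. In particular, every node that fixes some $z_t$ to $1$ is closed.

The *stage* of any other node is the smallest $t$ for which $z_t$ is free, or $0$ if there is none. The *greedy solution* for a capacity $\kappa$ packs the items fixed to $1$ and then the free items in order, the last one possibly in part, until the weight is exactly $\kappa$. It exists if and only if some fractional packing that respects the fixings weighs $\kappa$. An item that it packs only in part is *critical*.

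**Lemma 7.** *Let $N$ be a node at stage $t$.*

1. *If the greedy solution for $\kappa_t$ exists, then $N$ is open and this solution is the $x$-part of the LP optimum. Otherwise, no item is fractional in an LP optimum.*
2. *If the greedy solution for $\kappa_0$ exists, then $N$ is open. If moreover $t\ne0$, then $z_t$ is fractional.*
3. *If $N$ is open and $t\ne0$, then some $z$-variable is fractional.*

*Proof.* Let $z^*$ have the single nonzero entry $z_t^*=\frac12$, or let $z^*=0$ if $t=0$. Among the pairs $(s,z)$ allowed by (K) and the fixings of $z$, the pair $(0,z^*)$ is lexicographically best. It is attained exactly if the items can weigh $\kappa_t$, and the best $x$ is then the greedy solution.

If an item is fractional in the optimum, we can move $(s,z)$ slightly towards $(0,z^*)$ and compensate with this item. Hence $(s,z)=(0,z^*)$ in that case. This proves Part 1.

The greedy solution for $\kappa_0$, together with $z=0$, has $s=0$. By parity it has a critical item. If $t\ne0$, we can increase this item and $z_t$ slightly while keeping $s=0$. So the optimum has $z_t>0$, which proves Part 2.

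The optimum of an open node has a fractional variable. If this is an item, then $z_t=\frac12$. This proves Part 3. □

**The reduction.** Let $\Phi$ be a quantified equation with $q$ universal quantifiers. Let $\ell\ge6k+1$ and $U=2^{2\ell+2}$. From now on, we identify items with their variables.

There are *small* items $h_1,\dots,h_{2\ell}$, where $h_j$ has weight $2^j$. Their total weight is less than $U/2$. Put
$$\gamma_j=1+\sum_{l\le j,\ l\text{ odd}}2^l,\qquad\gamma=\gamma_{2\ell}.$$
Then
$$2^j<\gamma_j=\gamma_{j+1}<2^{j+1}\qquad\text{for odd }j. \tag{2}$$

All other items are *large*. The weight of a large item is $U$ times an integer, which we call its *mass*. Let $\omega_i=2^i$ if $Q_i=\forall$, and $\omega_i=0$ otherwise. Set
$$B=2^{k+2}+|\beta|+\sum_i|\alpha_i|,\qquad G=3^{k+1}B,\qquad\tau=\beta+B\sum_{i=1}^k3^i,$$
so that $0<\tau<G$. The large items are as follows.

| item | range | mass |
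|---|---|---|
| $a_i^1$ | $i\in[k]$ | $3^iB+\alpha_i$ |
| $a_i^0$ | $i\in[k]$ | $3^iB-\omega_i$ |
| $v_i$ and $\bar v_i$ | $Q_i=\forall$ | $\omega_i$ |
| $g_i$ | $0\le i\le k$ | $G$ |

*Block $i$* is the sequence $a_i^1,v_i,a_i^0,g_i$, where $v_i$ is omitted if $Q_i=\exists$. The order of all items is
$$\text{all }\bar v_i,\quad\text{block }k,\ \dots,\ \text{block }1,\quad g_0,\quad h_{2\ell-1},\dots,h_3,h_1,h_2,h_4,\dots,h_{2\ell}.$$

Let $\kappa_0=U\sum_i\omega_i+\gamma$. The items $a_i^0$, $a_i^1$ and $g_i$ are called *heavy*. Each has mass at least $2B$ and therefore weighs more than $\kappa_0$.

For an item $e$, let $\operatorname{pre}(e)$ be the total weight of the items before it. For a large item, put $\kappa(e)=\operatorname{pre}(e)+w(e)-U/2$. The list $\kappa_1,\dots,\kappa_r$ consists of $k$ *rounds* followed by $2\ell$ *tests*:

- For $i=1,\dots,k$, round $i$ consists of $\kappa(a_i^1),\kappa(a_i^0)$ if $Q_i=\exists$, and of $\kappa(v_i)$ if $Q_i=\forall$.
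- For $j=2\ell,\dots,1$, the test for $h_j$ has capacity $\operatorname{pre}(h_j)+1-\tau U$.

All these capacities are at least $\kappa_0+3$. The items $\bar v_i$ together with the $h_j$ of odd index weigh $\kappa_0-1$. They form the optimal binary solution, since $s=1$ forces $z=0$ and they are the lexicographically largest set of this weight. The number of variables satisfies $4\ell\le n\le6k+1+4\ell\le5\ell$.

The *loss* of a node is the total mass of the large items that it fixes to $0$. Let $W$ be the total mass of all large items. Every test capacity has the form $U(W-\tau)+\eta$ with $0<\eta<U/2$.

**Lemma 8.**

1. *Let a node have current capacity $\kappa(e)$ in round $i$. Suppose that $g_i$ and all items before block $i$ are free, and that only items $v_l$ with $l\le i$ are fixed to $1$. Then there is a critical item, and it lies in block $i$. If the whole block is free, it is $e$. If the only fixing in the block is $v_i=\xi$, it is $a_i^\xi$.*
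2. *Suppose that a small item is critical for the current capacity. Then either the stage is a test and the loss is $\tau$, or the stage is $0$ and the small items form their own greedy solution for capacity $\gamma$.*
3. *Suppose that all fixed small items are among $h_1,\dots,h_{2d}$, where $d<\ell$. Then the greedy solution of the small items for capacity $\gamma$ exists, and its critical item is among $h_1,\dots,h_{2d+2}$.*

*Proof.* 1. The items $v_l$ with $l<i$ that are fixed to $1$ have total mass $\Omega\le2^i-2$. In units of $U$, the room $\rho$ left for block $i$ is the mass of the block up to and including $e$, minus $\Omega+\frac12$. This number is not an integer, and $\omega_i<\rho<G$. So some item of the block is critical.

The mass of $e$ is at least $2^i>\Omega+\frac12$. Hence $e$ is critical if the block is free.

If $e=v_i$, then $\rho$ exceeds the mass of $a_i^1$ by an amount in $(0,\omega_i)$. Fixing $v_i=1$ therefore makes $a_i^1$ critical, and fixing $v_i=0$ makes $a_i^0$ critical.

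2. The small items come last, so all large items not fixed to $0$ are packed. The capacity thus equals $U(W-\text{loss})+\eta'$, where $\eta'\in(0,U/2)$ is the packed weight of the small items. In a round this is impossible, because the capacity is congruent to $U/2$ modulo $U$. In a test it forces the loss to be $\tau$. At stage $0$ it forces $\eta'=\gamma$.

3. The items $h_1,\dots,h_{2d+2}$ are consecutive in the order, and the room left for them is $\gamma_{2d+2}$. By (2), this odd number exceeds the total weight of $h_1,\dots,h_{2d}$ and is less than the weight of the free item $h_{2d+2}$. □

**Lemma 9.** *If $\Phi$ is true, then $\mathcal T_{\mathrm{LP}}\le2\cdot8^q(n+1)^2$.*

*Proof.* Call a node *dead* if it fixes a $z$-variable or a heavy item to $1$, or if its fixings make $\sum_j2^jh_j=\gamma$ unsolvable in $[0,1]^{2\ell}$. Descendants of dead nodes are dead.

*Claim 1.* Every dead node has an LP-based proof with at most $4^q(n+1)$ leaves.

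*Proof of claim.* As long as the node is open and some $z$-variable is free, branch on a fractional $z$-variable, which exists by Lemma 7. Its $1$-child is closed.

At stage $0$, every node with a heavy item fixed to $1$ is infeasible. At the remaining open dead nodes, Lemmas 7 and 8(2) show that the fractional item is large. Thus every branching has a closed child, except possibly those on the $2q$ items $v_i,\bar v_i$. Since the depth is at most $n$, the bound follows. ■

It remains to construct an LP-based partial tree with at most $2^q(n+1)$ leaves, all of them dead. On the paths along which we continue, $g_0$ stays free, and only items $v_i$ and small items of odd index are fixed to $1$. So the greedy solution for $\kappa_0$ exists. By Lemma 7(2), we can always pass to the next stage by branching on the current $z_t$.

Follow a winning strategy of the existential player. In an existential round $i$, let $\xi_i$ be the prescribed move. Pass to the capacity $\kappa(a_i^{\xi_i})$, branch on $a_i^{\xi_i}$, and continue in the $0$-child. In a universal round, branch on $v_i$. In each child $v_i=\xi_i$, branch on $a_i^{\xi_i}$ and continue in the $0$-child. All these items are fractional by Lemmas 7(1) and 8(1), and the abandoned children are dead.

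Block $i$ contributes $3^iB+\alpha_i\xi_i$ to the loss. Since the strategy wins, the loss after the last round is $\tau$.

In the test for $h_j$, branch on $h_j$ and continue with $h_j=1$ if $j$ is odd and with $h_j=0$ if $j$ is even. At this point, no small item before $h_j$ is fixed to $0$, and no item after it is fixed to $1$. The available items before $h_j$ weigh $\operatorname{pre}(h_j)-\tau U$, so $h_j$ is indeed critical.

Given the earlier fixings, the equation $\sum_l2^lh_l=\gamma$ reads $\sum_{l\le j}2^lh_l=\gamma_j$. By (2), it is unsolvable in the abandoned child. After the last test it is unsolvable by parity. Thus all leaves are dead, and we have continued in both children only at the $v_i$. □

**Lemma 10.** *If $\Phi$ is false, then $\mathcal T_{\mathrm{LP}}\ge2^\ell$.*

*Proof.* Fix an LP-based proof and a winning strategy of the universal player, extended arbitrarily to all histories. Walk down from the root as follows.

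- At a $z$-variable or a heavy item, take the $0$-child.
- At $v_i$ or $\bar v_i$, if the other one is already fixed, ensure $v_i+\bar v_i=1$. Otherwise choose $v_i=\xi_i$, respectively $\bar v_i=1-\xi_i$. Here $\xi_i$ is the strategy's answer to the history $\xi_1,\dots,\xi_{i-1}$ in which $\xi_l=1$ exactly if $a_l^1$ is currently fixed.
- At a small item, take either child. Stop after $\ell$ such branchings.

*Claim 2.* No node on such a walk is at a test stage and has loss $\tau$.

*Proof of claim.* Suppose that $N$ is the first such node. Since $G>\tau$, no $g_i$ is fixed at $N$.

Let $c_i\in\{0,1,2\}$ count the fixed items among $a_i^0,a_i^1$. The loss differs from $B\sum_ic_i3^i$ by at most $\sum_i|\alpha_i|+2\sum_i\omega_i$. Consequently,
$$\Bigl|B\sum_i(c_i-1)3^i\Bigr|\le|\beta|+\sum_i|\alpha_i|+2\sum_i\omega_i<B.$$
So the sum on the left vanishes, which implies $c_i=1$ for all $i$.

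We now determine when these fixings were made. The walk meets the rounds in increasing order. By induction and Lemma 8(1), the only items branched on during round $i$ belong to block $i$.

Next consider a node before $N$ at a test stage. Its loss $\lambda$ satisfies $0\le\lambda\le\tau-1$, and by Lemma 8(2) no small item has been fixed. Its capacity lies strictly between $U(W-\lambda-G)$ and $U(W-\lambda)$. Hence the critical item is $g_0$, which is still free at $N$. So no item is branched on during the tests before $N$.

It follows that for each $i$, exactly one item $a_i^{\xi_i}$ is fixed, and that this happens in round $i$. If $Q_i=\forall$, Lemma 8(1) shows that the first item of the block to be branched on is $v_i$. The next one is $a_i^\xi$, where $\xi$ is the value given to $v_i$. Thus $\xi_i$ is the strategy's answer to $\xi_1,\dots,\xi_{i-1}$.

The loss at $N$ is therefore $\sum_i(3^iB+\alpha_i\xi_i)$. Since it equals $\tau$, we obtain $\sum_i\alpha_i\xi_i=\beta$, although the universal player followed a winning strategy. This is a contradiction. ■

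By Claim 2 and Lemmas 7(1) and 8(2), small items are branched on only at stage $0$, according to their greedy solution for $\gamma$. By induction and Lemma 8(3), after $d$ such branchings all fixed small items are among $h_1,\dots,h_{2d}$.

For $d<\ell$, the small items can thus still weigh $\gamma$. Adding one item of each pair $v_i,\bar v_i$ gives a fractional packing of weight $\kappa_0$ that respects the fixings. By Lemma 7(2), the node is open. Hence every walk meets $\ell$ branchings on small items, and the $2^\ell$ walks end in distinct nodes. □

*Proof (of Theorem 6).* The construction takes time polynomial in $\ell$ and the length of $\Phi$, and $2^\ell\ge2^{n/5}$.

For Part 1, take $q=0$ and $\ell=6k+1$. Lemma 9 gives the bound $2(n+1)^2\le3n^2$. Moreover, $n$ is linear in the number of variables plus clauses of the original 3-CNF, which gives the statement under ETH.

For Part 2, take $\ell$ to be a sufficiently large polynomial in $k$, so that $2\cdot8^k(n+1)^2\le2^{n^\varepsilon}$. Membership in PSPACE follows, as for DPLL trees [12], by computing the smallest size through a recursion of depth at most $n$. □

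**Corollary 11.** *Let $\varepsilon\in(0,1)$. For two-dimensional knapsack problems, it is PSPACE-hard to decide which of the two fractional variables at the root starts a smallest LP-based proof. This holds even if one of them allows size at most $2^{n^\varepsilon}$ and the other forces size at least $2^{n/5}$.*

*Proof.* Given a quantified Boolean formula $\Psi$, convert $\exists\xi_1\,(\xi_1\leftrightarrow\Psi)$ into a quantified equation with first variable $\xi_1$. Its only winning first move is the truth value of $\Psi$.

The candidates at the root are $a_1^1$ and $z_1$. The proof in Lemma 9 starts with $a_1^1$ if the winning move is $1$, and with $z_1$ otherwise.

Conversely, starting with $a_1^1$ forces $\xi_1=1$ in Claim 2. Starting with $z_1$ forces $\xi_1=0$, because $a_1^0$ is then the first item of block $1$ that can be branched on. After the wrong start, the universal player has a winning strategy for the rest of the game, and the proof of Lemma 10 applies. □

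## 5 Quasi-Automatizability for Few Constraints and Small Coefficients

By Remark 3 and Theorem 6, bounding only the coefficients or only the number of constraints leaves automatization NP-hard. We now bound both.

**Theorem 12.** *Suppose that all entries of $A$ and $c$ have absolute value at most $\Delta\ge1$. For some $J=O(m^2\log(2m\Delta))$, an LP-based proof of size at most*
$$\mathcal T(I)^J\,(n+1)^{O(mJ^2)}$$
*can be found in time polynomial in this bound and $|I|$. In particular, LP-based branch-and-bound is automatizable if $m$ and $\Delta$ are bounded, and quasi-automatizable if $m$ and $\log\Delta$ are polylogarithmic in $n$.*

The proof counts binary points that are nearly optimal for a dual vector, as in the analysis of random instances in [6]. Its determinant argument is related to the bound on the eluder dimension of linear functions [14].

*Proof.* We may assume that the root is open. Let $V$ be the span of $c$ and the rows of $A$, and let $d=\dim V\le m+1$. Select $d$ of these vectors that form a basis of $V$, and let $\tilde A$ be the matrix with these rows. A *tableau row* is a row of $\tilde A_E^{-1}\tilde A$, where $E$ is a column basis. There are at most $n^d$ tableau rows. By Cramer's rule, their entries have absolute value at most $D=d!\,\Delta^d$.

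The algorithm keeps a list $\mathcal L$ of binary vectors, which is initially empty. At an open node with optimal vertex $p$, let $x$ be a nearest binary vector to $p$. Call $(i,z,w)$ *admissible* if $p_i$ is fractional, $z\in\mathcal L$, and $w$ is a tableau row with
$$w_i=1,\qquad\sum_j|w_j|\,|x_j-z_j|\le m. \tag{3}$$
If no triple is admissible, append $x$ to $\mathcal L$. Then one is, since the fractional coordinates of a vertex have nonzero columns. Choose an admissible triple and branch on variable $i$.

*Claim 3.* $|\mathcal L|\le n\,\mathcal T(I)$.

*Proof of claim.* Let $Q\subseteq[0,1]^n$ be the face defined by a leaf of a smallest unrestricted proof. There is $w\in V$ with
$$\min_{x\in Q}w^\top x>w^\top p$$
for all $p$ with $Ap\le b$ and $c^\top p>\mathrm{OPT}$. If the leaf is infeasible, take $w=A^\top\pi$ for Farkas multipliers $\pi$. Otherwise take $w=A^\top\pi-c$ for optimal dual multipliers $\pi$. Fix such a $w$ for each $Q$, together with a binary minimizer $z^Q$ of $w$ on $Q$.

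Label each appended vector $x$ by the face $Q$ containing it and by an index $i$ that maximizes $|w_i|$ among the fractional coordinates of the corresponding vertex $p$. Then
$$\sum_j|w_j|\,|x_j-z^Q_j|=w^\top(x-z^Q)<w^\top(x-p)\le\tfrac m2|w_i|.$$
In particular, $w_i\ne0$. If an earlier vector $z$ had the same label, then $w/w_i$ would satisfy (3) by the triangle inequality.

In that case, minimize the sum in (3) over the vectors of $V$ with $i$-th coordinate $1$ that lie in a fixed closed orthant containing $w/w_i$. This is a linear program over a pointed polyhedron whose vertices are tableau rows. So an admissible triple would exist, and $x$ would not have been appended. Hence all labels are distinct. ■

Let $J$ be the least positive integer with $2^J>(2JD)^d$. Then $J=O(m^2\log(2m\Delta))$.

*Claim 4.* Let $H$ be a $J\times J$ matrix with unit diagonal. If its entries have absolute value at most $D$ above the diagonal and at most $1/(2J)$ below it, then $\operatorname{rank}H>d$.

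*Proof of claim.* Write $H=R+L$, where $R$ is upper triangular and $L$ is strictly lower triangular. Suppose that the rank is at most $d$, and take an orthonormal basis with $J-d$ vectors in the kernel of $H$. These vectors satisfy $\|Rv\|=\|Lv\|\le\frac12$, and the others satisfy $\|Rv\|\le JD$. Hadamard's inequality gives $1=\det R\le(JD)^d2^{-(J-d)}<1$. ■

Consider a leaf of the constructed proof. Let $(i_t,z^t,w^t)$ be the triple and $x^t$ the rounded point at step $t$ of the path to this leaf. Put $F_t=\{j:|w^t_j|>1/(2J)\}$, and say that step $t$ *covers* step $s$ if $s\le t$ and $i_s\in F_t$. Each step covers itself.

Repeatedly select the last step that is not covered by a selected step. Let $t$ and $s$ range over the selected steps in increasing order. The matrix $(w^t_{i_s})_{t,s}$ has rank at most $d$ and satisfies the entry bounds of Claim 4. So fewer than $J$ steps are selected.

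Define $y_j=z^t_j$, where $t$ is the last selected step with $j\in F_t$, and put $y_j=0$ if there is none. The vector $y$ is determined by the selected pairs $(z^t,w^t)$. There are thus at most $(|\mathcal L|n^d)^J$ possibilities for it.

For $j=i_s$, the step $t$ used in this definition satisfies $t\ge s$. If $t>s$, then $x^t_j$ is the value to which the leaf fixes variable $j$. By (3), the vectors $x^t$ and $z^t$ differ in at most $2mJ$ coordinates of $F_t$. Therefore $y$ violates at most $J(2mJ+1)$ fixings of the leaf, and flipping these coordinates gives a point of the leaf.

Distinct leaves are disjoint. By Claim 3, their number is at most
$$\bigl(n^{d+1}\mathcal T(I)\bigr)^J(n+1)^{J(2mJ+1)} .$$
Enumerating all triples at each node fits within the stated running time. The final assertions follow from $\mathcal T\le\mathcal T_{\mathrm{LP}}$. □

## 6 Outlook

Our hardness results concern LP-based proofs and do not determine the complexity of the unrestricted quantity $\mathcal T$. For LP-based proofs, three questions remain. First, when a proof of linear size exists, the time needed to find some proof lies between about $2^{n/2}$, under SETH, and $2^n$. We do not know the right exponent. Second, Theorem 12 is only quasi-polynomial for a fixed number of constraints and polynomially bounded coefficients, and a polynomial bound may be possible. Third, Theorem 5 covers inferences with short justifications, but not constraints learned in one part of the tree and reused in another. It would be interesting to know whether conflict analysis and restarts restore quasi-automatizability while branching only on fractional variables.

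## References

1. Achterberg, T., Koch, T., Martin, A.: Branching rules revisited. Operations Research Letters **33**(1), 42–54 (2005)
2. Alekhnovich, M., Razborov, A.A.: Resolution is not automatizable unless W[P] is tractable. SIAM Journal on Computing **38**(4), 1347–1363 (2008)
3. Atserias, A., Müller, M.: Automating resolution is NP-hard. Journal of the ACM **67**(5), 1–17 (2020)
4. Beame, P., Pitassi, T.: Simplified and improved resolution lower bounds. In: Proceedings of FOCS, pp. 274–282. IEEE (1996)
5. Cheng, H., Basu, A.: Theoretical challenges in learning for branch-and-cut. arXiv:2601.23249 (2026)
6. Dey, S.S., Dubey, Y., Molinaro, M.: Branch-and-bound solves random binary IPs in polytime. In: Proceedings of SODA, pp. 579–591. SIAM (2021)
7. Dey, S.S., Dubey, Y., Molinaro, M., Shah, P.: A theoretical and computational analysis of full strong-branching. Mathematical Programming **205**, 303–336 (2024)
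8. Eickmeyer, K., Grohe, M., Grüber, M.: Approximation of natural W[P]-complete minimisation problems is hard. In: Proceedings of CCC, pp. 8–18. IEEE (2008)
9. Gläser, M., Pfetsch, M.E.: On the complexity of finding shortest variable disjunction branch-and-bound proofs. In: Integer Programming and Combinatorial Optimization (IPCO). Springer (2022)
10. Impagliazzo, R., Paturi, R.: On the complexity of k-SAT. Journal of Computer and System Sciences **62**(2), 367–375 (2001)
11. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? Journal of Computer and System Sciences **63**(4), 512–530 (2001)
12. Liberatore, P.: Complexity results on DPLL and resolution. arXiv:cs/0209032 (2002)
13. de Rezende, S.F.: Automating tree-like resolution in time $n^{o(\log n/\log\log n)}$ is ETH-hard. Procedia Computer Science **195**, 152–162 (2021)
14. Russo, D., Van Roy, B.: Eluder dimension and the sample complexity of optimistic exploration. In: Advances in Neural Information Processing Systems 26 (2013)
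15. Shah, P., Dey, S.S., Molinaro, M.: Non-monotonicity of branching rules with respect to linear relaxations. arXiv:2402.05213 (2024)
16. Stockmeyer, L.J., Meyer, A.R.: Word problems requiring exponential time. In: Proceedings of STOC, pp. 1–9. ACM (1973)
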